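# Three Features Are Enough: Learning Every Bandit and MDP with a Wrong Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for value-based algorithms with linear features usually restrict the instance: the true values must be close to the model, or their projections onto it must preserve the best action. We show that such restrictions can be dropped. Take any feature map consisting of a constant together with distinct vectors of equal length that surround the origin. Started from zero, with a suitable step size and exploration rate, $\epsilon$-greedy linear Q-learning has sublinear regret on **every** bandit and finite-horizon MDP with bounded nonpositive mean rewards and Gaussian noise. Three features per state and stage suffice for any number $K$ of actions, and the regret is polynomial in all problem parameters. With $O(\log K)$ features, the same universality holds in bandits for $\epsilon$-greedy with ridge regression. In contrast, a linear model whose projections always preserve the best arm needs at least $K-1$ features.

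## 1 Introduction

Many sequential decision-making algorithms fit a parametric model of action values and act almost greedily on it. The model is seldom accurate, yet the resulting behavior is often good. Banerjee and Gopalan (2023) asked when a standard algorithm can learn to act optimally under a grossly wrong model. They identified a *robust observation region*: the instances whose weighted least-squares fits select the optimal arm under every sampling distribution. They also proposed a model class, a thin tube around the constant vectors, designed to make almost all instances robust. For $K$ arms this class is nonlinear and has dimension $K-1$, so it is essentially as large as a table.

This leaves a basic question: can a *small, linear* model, chosen without any knowledge of the rewards, lead a standard algorithm to good behavior on *all* instances?

We show that it can. Our contributions are as follows.

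1. For every *balanced* feature map (Definition 1), $\epsilon$-greedy linear Q-learning has regret $\widetilde O(T^{4/5})$ uniformly over all bandit instances. Under a second tuning it has regret $\widetilde O(\sqrt T)$ on each fixed instance. Balanced maps include the usual additive model for factored actions.
2. Three features suffice, with worst-case regret $\widetilde O(K^{3/5}T^{4/5})$. With $O(\log K)$ features this improves to $\widetilde O(K^{1/5}T^{4/5})$.
3. With the binary digits of the arm as features, $\epsilon$-greedy with ridge regression also learns every instance. It can be tuned to have polylogarithmic regret whenever the optimal arm is unique.
4. The Q-learning result extends to all contextual bandits and finite-horizon MDPs, with no realizability, completeness or coverage assumption.

The update rules are the textbook ones. Their parameters depend on the horizon and the features, but not on the instance. The misspecification can be as bad as possible: for a balanced map with fewer than $K$ features, some instance in $[-1,0]^K$ is approximated in the sup norm no better than by the constant $-1/2$.

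**Illustrative Example.** Place the arms on a circle in any order, and let
$$\phi_a=\big(1,\ \cos(2\pi a/K),\ \sin(2\pi a/K)\big).\tag{1}$$
The parameter consists of an intercept and a vector in the plane. The vector points at the greedy arm.

A reward above the prediction lengthens this vector in the direction of the arm just played, so that arm is kept. A reward below the prediction shortens it. The intercept starts above all the mean rewards and sinks slowly. While it is too high, every arm disappoints, and the vector keeps returning to a neighborhood of the origin. There, a single exploratory observation can turn it toward any arm.

Once the intercept is slightly below the best mean, a turn toward the best arm has a fair chance of lasting to the horizon. With a small step size, many such turns occur before the intercept can sink much further. The intercept therefore stays close to the optimal value, although the other arms' values are never learned.

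### 1.1 Related Work

One line of work bounds regret in terms of the approximation error (Ghosh et al., 2017; Lattimore et al., 2020; Foster et al., 2020; Maran and Szepesvári, 2026). The lower bounds of Lattimore et al. concern action sets too large to search, so they do not conflict with bounds polynomial in $K$. A second line obtains sublinear regret when the error is small relative to the gaps (Gopalan et al., 2016; Liu et al., 2023; Zhang et al., 2023), or when projections preserve the optimal action (Banerjee and Gopalan, 2023). The last paper is the closest to ours, and its tube construction prompted this work.

Without such conditions, standard algorithms may fail to converge (Guo and Xu, 2025; Mehta and Meyn, 2026). Fitted Q-iteration with additive models can diverge (Wang et al., 2021). We know of no earlier guarantee that covers all reward vectors for a standard value-fitting algorithm with $o(K)$ features.

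The mechanism has precedents. Optimistic initialization was analyzed for tables by Even-Dar and Mansour (2001), and obtained by shifting rewards by Machado et al. (2015). Keeping an action while it meets a slowly moving aspiration level is studied by Karandikar et al. (1998). Liu and Halpern (2020) design a bandit automaton with a descending aspiration level. Liau et al. (2018) give a purpose-built constant-memory algorithm whose regret is better than ours. Our contribution is to show that ordinary fitting of a wrong linear model carries out such a search by itself.

## 2 Problem Statement and Results

Throughout, $C$ is a sufficiently large absolute constant, $|\cdot|$ is the Euclidean norm, and $\Psi$ is the standard normal distribution function. We fix a horizon $T$ and $\delta\in(0,1)$, and put $L=\log(8KT/\delta)$.

### 2.1 Linear Bandits

**Problem Statement.** There are $K\ge2$ arms with features $\phi_a\in\mathbb R^d$, forming the rows of $\Phi$. The vector of means $\mu\in[-1,0]^K$ is arbitrary. With $\mu^*=\max_a\mu_a$, the regret is $\mathrm{Reg}_T=\sum_{t\le T}(\mu^*-\mu_{A_t})$.

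An $\epsilon$-greedy algorithm tosses an independent coin in each round. With probability $\epsilon_t$ the round is *exploratory* and $A_t$ is uniform. Otherwise the round is *greedy* and $A_t$ maximizes $\phi_a^\top\theta_{t-1}$, with ties broken by a fixed rule.

**Assumption 1 (Observations).** The reward is $Y_t=Z_t+\xi_t$, where $Z_t\in[-1,0]$. The noise $\xi_t\sim N(0,1)$ is independent of the past, the coin, $A_t$ and $Z_t$.

We write $\bar Y_t$ for the mean of $Y_t$ given the past, the coin and $A_t$. In a bandit, $\bar Y_t=\mu_{A_t}$.

**Remark.** Gaussian bandits satisfy the assumption directly. Any bandit with rewards in $[0,1]$ satisfies it once the learner subtracts $1$ and adds Gaussian noise. The sign convention makes the initialization $\theta_0=0$ optimistic. Our proofs use both the noise and this optimism.

We first note that invariance of the greedy arm cannot explain universal robustness in low dimension.

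**Proposition 1.** *If $d\le K-2$, some instance whose best arm leads by at least $1/4$ lies outside the robust observation region, with or without ridge regularization.*

*Proof.* Choose $y$ with $\Phi^\top y=0$, $\mathbf 1^\top y=0$ and $\|y\|_\infty=1$. Let $i$ and $j$ index its largest and smallest entries, so that $y_i-y_j\ge1$. The instances $\mu^\pm=-\frac12\mathbf 1\pm\frac14y+\frac14(e_i+e_j)$ have best arms $i$ and $j$ respectively, each leading by at least $1/4$. They have the same fit under uniform sampling, since $\Phi^\top\mu^+=\Phi^\top\mu^-$. ∎

**Definition 1 (Balanced Features).** A feature map is *balanced* if $\phi_a=(1,\rho z_a)$, where $\rho>0$ and the $z_a$ are distinct unit vectors whose convex hull contains the origin in its interior.

**Definition 2 (Feature Constant).** For balanced features put
$$r=\min_{|u|=1}\max_a z_a^\top u,\qquad \gamma=\tfrac12\min_{a\ne b}|z_a-z_b|,\qquad \omega=1+\rho^2,\qquad M=280/r.$$
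Let $\mathcal K_a=\{u:z_a^\top u\ge z_b^\top u\ \ \forall b\}$ be the cone on which $a$ is greedy. With $\xi\sim N(0,1)$, define
$$p=\min_a\ \inf_{|u|\le M}\ \frac1K\sum_b\ \inf_{|w|\le3}\ \mathbb P\big(u+(w+\xi)z_b\in z_a+\mathcal K_a\big),\qquad \kappa=\frac{\omega}{r^2\gamma^2p}.$$

The number $p$ bounds the chance that one exploratory observation turns the parameter toward a prescribed arm. Since $(z_a-z_b)^\top z_a=|z_a-z_b|^2/2$, the Cauchy–Schwarz inequality gives
$$y+kz_a\in\mathcal K_a\quad\text{whenever } k\ge|y|/\gamma.\tag{2}$$
The term $b=a$ therefore shows that $p\ge\Psi(-M/\gamma-4)/K$. In particular, $\kappa$ is finite for every balanced map.

**Linear Q-learning.** The algorithm starts from $\theta_0=0$, plays $\epsilon$-greedily with a constant $\epsilon$, and updates
$$\theta_t=\theta_{t-1}+\eta\,(Y_t-\phi_{A_t}^\top\theta_{t-1})\,\phi_{A_t}.$$
Given an accuracy $\Delta\in(0,1]$ with $\Delta^3T\ge C\kappa L^2$, we take
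$$\eta=\sqrt{\frac{\Delta^3}{C\kappa L^2T}},\qquad \epsilon=\sqrt{\frac{r^2L}{\omega p\Delta T}}.\tag{3}$$

Our central result says that the intercept remains nearly optimistic. It lets the rewards depend arbitrarily on the past, which is what the extension to MDPs requires.

**Theorem 2 (Persistence of Optimism, Proof in Appendix A.1).** *Run linear Q-learning with balanced features and tuning (3) on any reward process satisfying Assumption 1. Suppose that for some arm $a^*$ and some $v\in[-1,0]$ we have $\bar Y_t\ge v$ whenever $A_t=a^*$. Then, with probability at least $1-\delta/2$, the first coordinate $c_t$ of $\theta_t$ satisfies $c_t\ge v-\Delta$ for all $t\le T$.*

**Theorem 3 (Every Bandit is Learned, Proof in Appendix A.2).** *For balanced features, tuning (3) and every $\mu\in[-1,0]^K$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le 5/\eta+2\Delta T.$$
*If every suboptimal arm has gap at least $4\Delta$, then on the same event*
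$$\mathrm{Reg}_T\le9/\eta=O\big(L\sqrt{\kappa T/\Delta^3}\big).$$

The choice $\Delta=(C\kappa L^2/T)^{1/5}$ gives $\mathrm{Reg}_T\le7(C\kappa L^2)^{1/5}T^{4/5}$ for all instances. (If this $\Delta$ exceeds $1$, the bound is trivial.) The choice $\Delta=1/\log T$ gives $\widetilde O(\sqrt{\kappa T})$ on each fixed instance for all large $T$, without knowledge of its gaps.

**Proposition 4 (Small Feature Maps, Proof in Appendix C).** *For $K\ge3$, the three features (1) have $\kappa=O(K^3)$. For $K\ge9$, there is a balanced map with $d=\lfloor\log_3K\rfloor+1$ and $\kappa=O(K)$.*

**Remark (Additive Models).** The algorithm stays in the span of the features and is invariant under orthogonal changes of coordinates. An overall scale can be absorbed into $\eta$. Consider factored arms $(a_1,\dots,a_n)$ with features $(e_{a_1},\dots,e_{a_n})$. The deviations of these features from their average have equal length, are orthogonal to the average, and sum to zero. The additive model is thus balanced, and Theorem 3 applies whatever the interactions between the factors.

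**$\epsilon$-greedy with ridge regression.** Universality is not special to gradient updates. Consider the regularized least-squares estimate
$$\theta_t=\Big(\lambda I+\sum_{i\le t}\phi_{A_i}\phi_{A_i}^\top\Big)^{-1}\sum_{i\le t}\phi_{A_i}Y_i .$$

**Theorem 5 (Ridge Regression, Proof in Appendix B).** *Let $K=2^m$, and label the arms arbitrarily by $x\in\{-1,1\}^m$. Let $\phi_x=(1,\rho x)$ with $0<\rho\le\delta/T^2$. For $\Delta\in(0,1]$ set*
$$E=CKL^5/\Delta^2,\qquad\lambda=CEL^3/\Delta,\qquad\epsilon_t=E/(\lambda+t).$$
*For every $\mu\in[-1,0]^K$, with probability at least $1-\delta$, $\mathrm{Reg}_T\le3\lambda+2\Delta T$. If the optimal arm is unique and leads by at least $4\Delta$, then on the same event $\mathrm{Reg}_T\le4m\lambda=O(KL^9/\Delta^3)$.*

Optimizing $\Delta$ gives worst-case regret $O(L^2K^{1/4}T^{3/4})$. Since $\rho$ is small, the fitted values lie in a thin tube around the constant vectors. Here the tube sits inside a linear space of dimension only $\log_2K+1$.

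### 2.2 Contextual Linear Bandits

**Problem Statement.** There are $S$ contexts, arriving in any order, and the mean rewards lie in $[-1/2,0]$. Each context has its own block of $d$ parameters, and all contexts use the same balanced action features.

The case $H=1$ of Theorem 6 below gives regret $\widetilde O((\kappa S^2)^{1/5}T^{4/5})$ on every instance. With the features (1), the model has $3S$ parameters.

**Remark (Number of Parameters).** For $K\ge S$ this number is optimal up to a constant factor among linear models that can make every policy strictly greedy. In a model with $n$ parameters, the $S\binom K2$ comparisons between actions cut $\mathbb R^n$ into at most $(SK^2)^n$ open regions. There are $K^S$ policies, so $n\ge S\log K/\log(SK^2)\ge S/3$.

### 2.3 Markov Decision Processes

**Problem Statement.** The MDP has $H$ stages, $S$ states, $K$ actions and arbitrary transitions. The rewards $R_h(s,a)\in[-1/(2H),0]$ are observed with independent $N(0,1)$ noise. The initial state of each episode may depend on the past. Over $T$ episodes,
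$$\mathrm{Reg}_T=\sum_{k\le T}\Big(V_1^*(s_1^k)-\sum_{h\le H}R_h(s_h^k,a_h^k)\Big).$$

**Function Approximation.** Put $Q_h(s,a)=\phi_a^\top\theta_{h,s}$, $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$. All parameters start at zero. At each step the learner acts $\epsilon$-greedily and updates
$$\theta_{h,s_h}\leftarrow\theta_{h,s_h}+\eta\Big(R_h(s_h,a_h)+\xi+\min\{0,V_{h+1}(s_{h+1})\}-Q_h(s_h,a_h)\Big)\phi_{a_h}.$$
The minimum is the usual truncation at the largest possible value.

**Theorem 6 (Every MDP is Learned, Proof in Appendix A.3).** *Let the features be balanced, and put $L=\log(8KTSH/\delta)$. Use (3) with $\Delta=(C\kappa L^2S^2/T)^{1/5}$, and suppose $\Delta\le1/(2H)$. For every MDP as above, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le4H\,(C\kappa L^2S^2)^{1/5}\,T^{4/5}.$$

For $\Delta>1/(2H)$ the bound holds trivially. With three features it reads $\widetilde O(HS^{2/5}K^{3/5}T^{4/5})$.

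## 3 Conclusion

A value model can lead to nearly optimal behavior without approximating the values, and without preserving their order under projection. It suffices that the model can hold one level and point at each action. Optimistic initialization and slow learning then perform the search.

The results have limits. The tuning depends on the horizon, and the absolute constants in our proofs are very large. The worst-case rates are slower than the tabular rate $\sqrt{KT}$. We do not know whether a constant number of features can attain that rate, whether two features suffice, or whether LinUCB has a similar property.

## Appendix A: Proofs for Linear Q-learning

In all appendices, $B=4\sqrt L$, $\nu_t=Y_t-\bar Y_t$, and $F_t$ is the number of exploratory rounds up to time $t$. The standard probabilistic facts we use are collected in Lemma 14.

### A.1 Persistence of Optimism

Put $J=10B/\gamma$ and $C_0=\sqrt C/40$. Substituting (3) gives
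$$\eta\omega J\epsilon T=r^2\Delta/C_0,\qquad \epsilon p\Delta^2=C_0LJ\eta.\tag{4}$$
The condition on $\Delta$ says that $\eta T\ge1$. Together with (4), it implies
$$\epsilon\omega J\le\Delta/C_0,\qquad \epsilon T\ge L,\qquad \eta\omega\le\Delta^3/(C_0^2LJ^2).\tag{5}$$

Write $Q_t(a)=\phi_a^\top\theta_t$, $X_t=Y_t-Q_{t-1}(A_t)$ and $u_t=\sum_{i\le t}X_iz_{A_i}$. Then
$$c_t=\eta\sum_{i\le t}X_i,\qquad Q_t(a)=c_t+\eta\rho^2z_a^\top u_t.$$
Let $G_t$ be the greedy arm after $t$ rounds, and let $V_t=Q_t(G_t)$.

We define a *credit* $q_t\ge0$, an amount of disappointment that the greedy arm can absorb without being replaced. It is used only in the analysis. Set $q_0=0$. Call time $t$ an *opening* if
$$q_t=0,\qquad|u_t|\le M,\qquad v-\Delta\le c_t\le v-7\Delta/16 .$$
An exploratory round $t$ is an *entry* if $t-1$ is an opening and $u_t\in z_{a^*}+\mathcal K_{a^*}$. Put
$$q_t=\begin{cases}(q_{t-1}+X_t)^+&\text{in a greedy round},\\ 1&\text{in an entry},\\ (q_{t-1}-|X_t|/\gamma)^+&\text{in any other exploratory round}.\end{cases}$$
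The *descent* is $D_t=(-q_{t-1}-X_t)^+$ in greedy rounds, and $D_t=0$ otherwise. Finally, let $\bar u_t=u_t-q_tz_{G_t}$ and $\bar c_t=c_t-\eta q_t$.

**Lemma 7 (Decomposition).**

1. *We have $\bar u_t\in\mathcal K_{G_t}$. If $q_t>0$, then $G_t=a^*$ in an entry and $G_t=G_{t-1}$ in any other round.*
2. *In a greedy round, $\bar u_t=\bar u_{t-1}-D_tz_{G_{t-1}}$ and $\bar c_t=\bar c_{t-1}-\eta D_t$.*
3. *In an exploratory round, each of $q$, $\bar u$ and $\bar c/\eta$ moves by at most $2\max\{|X_t|,1\}/\gamma$.*

*Proof.* If $y\in\mathcal K_a$ and $q>0$, then $a$ is the unique greedy arm at $y+qz_a$, because $z_a^\top z_b<1$ for $b\ne a$.

We prove part 1 by induction. It is trivial when $q_t=0$, and it holds in an entry by definition. Otherwise let $a=G_{t-1}$. In a greedy round, $u_t=\bar u_{t-1}+q_tz_a$. In an exploratory round,
$$u_t=\bar u_{t-1}+\big(X_tz_{A_t}+|X_t|z_a/\gamma\big)+q_tz_a,$$
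and the bracket lies in the convex cone $\mathcal K_a$ by (2). This proves part 1. Parts 2 and 3 follow by substituting into the definitions. ∎

Part 1 gives $z_{G_t}^\top\bar u_t\ge r|\bar u_t|$. Hence
$$V_t=\bar c_t+\eta\rho^2z_{G_t}^\top\bar u_t+\eta\omega q_t,\qquad V_t-c_t\ge\eta\rho^2q_t,\tag{6}$$
and in a greedy round
$$|\bar u_t|^2\le|\bar u_{t-1}|^2-2rD_t|\bar u_{t-1}|+D_t^2.\tag{7}$$

Call round $t\le T$ *regular* if $|Y_i|\le B$ for all $i\le t$, $F_t\le3\epsilon T$, and $c_i\ge v-\Delta$ for all $i<t$. The regular rounds form an initial segment, and the regularity of $t$ is known at time $t$. For regular $t$, (4) gives
$$\eta\omega J\max\{F_t,1\}\le3r^2\Delta/C_0.\tag{8}$$

**Lemma 8 (Bounds).** *Let round $t$ be regular.*

1. *We have $-B-6\le Q_{t-1}(a)\le B+1$ for all $a$, $V_{t-1}-q_{t-1}\le1$, and $D_t\le2B$. If the round is exploratory, each of $q$, $\bar u$ and $\bar c/\eta$ moves by at most $J$.*
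2. *We have $|\bar u_t|\le3B/r+JF_t$, $\eta\omega|\bar u_t|\le\Delta/16$, and $\bar c_t\le\bar c_i+\Delta/16$ for all $i\le t$.*
3. *We have $V_t\le B+\eta\omega JF_t\le B+1$.*

*Proof.* Parts 2 and 3 hold at time $0$. Assume that they hold at time $t-1$.

At that time $c\ge-2$, and (6) gives $c-Q(a)\le\eta\rho^2(|\bar u|+q)\le1+V-c$. Thus $Q(a)\ge2c-V-1\ge-B-6$. It follows that $|X_t|\le5B$, and Lemma 7 bounds the exploratory moves by $J$. Since $\eta\omega\le1$, (6) also gives $V_{t-1}-q_{t-1}\le1$. In a greedy round $D_t=(V_{t-1}-q_{t-1}-Y_t)^+\le2B$. This proves part 1.

By (7), a greedy round can increase $|\bar u|$ only when $|\bar u_{t-1}|<B/r$, and then $|\bar u_t|\le3B/r$. Greedy rounds never increase $\bar c$. Part 2 now follows from (8).

In a greedy round with $D_t=0$ we have $V_t=(1-\eta\omega)V_{t-1}+\eta\omega Y_t$. If $D_t>0$, then $q_t=0$ and $V_t\le1$ by (6). An exploratory round changes every $Q(a)$ by at most $\eta\omega|X_t|$. This proves part 3. ∎

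**Lemma 9 (A Fall Requires Many Openings).** *Outside an event of probability $2e^{-L}$, the following holds. If round $t_1$ is regular and $c_{t_1}<v-\Delta$, then at least $\Delta/(3000\eta)$ openings precede $t_1$.*

*Proof.* Let $t_0$ be the first time at which $\bar c_t\le v-\Delta/2$. Put $\widetilde D_t=\min\{D_t,2B\}$ if $t>t_0$ and $V_{t-1}-q_{t-1}\le1$, and $\widetilde D_t=0$ otherwise.

Consider a greedy round that meets these two conditions. Given the past and $Z_t$, we have $D_t=(y-\xi_t)^+$ with $y\le2$. By Lemma 14(c),
$$\mathbb P(\widetilde D_t>x+2)\le\frac{\Psi(0)}{\Psi(2)}\,\mathbb P(\widetilde D_t>x)\le0.52\,\mathbb P(\widetilde D_t>x)\qquad(x\ge0).$$
Therefore, conditionally on the past,
$$\mathbb E\widetilde D_t^2=2\int_0^\infty\!\!\int_0^\infty\mathbb P(\widetilde D_t>x+w)\,dx\,dw\le\frac4{0.48}\,\mathbb E\widetilde D_t\le9\,\mathbb E\widetilde D_t.$$
Two applications of Lemma 14(a) show that, outside an event of probability $2e^{-L}$,
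$$\sum_{t\le n}\widetilde D_t^2\le36\sum_{t\le n}\widetilde D_t+20B^2L\qquad\text{for all }n.$$

Let $t_1$ be as in the statement. All sums below run over $t_0<t\le t_1$, where $\widetilde D_t=D_t$ by Lemma 8. Put $\mathcal D=\sum D_t$. We have $\bar c_{t_0}\ge v-\Delta/2-\eta J$ and $\bar c_{t_1}<v-\Delta$. Exploratory rounds move $\bar c$ by at most $\eta JF_{t_1}$ in total. By (8) and then (5),
$$\mathcal D\ge\Delta/(4\eta)\ge5B^2L,\qquad\text{and so}\qquad\sum D_t^2\le40\,\mathcal D.$$

Let $M_0=120/r$ and $W_t=(|\bar u_t|^2+M_0^2)^{1/2}$. In a greedy round, (7) gives
$$W_t-W_{t-1}\le\frac{W_t^2-W_{t-1}^2}{2W_{t-1}}\le-\frac{r}{\sqrt2}D_t\mathbf 1\{|\bar u_{t-1}|\ge M_0\}+\frac{D_t^2}{2M_0}.$$
An exploratory round increases $W$ by at most $J$, and $W_{t_0}-W_{t_1}\le|\bar u_{t_0}|$. Summing and using (8),
$$\frac r{\sqrt2}\sum D_t\mathbf 1\{|\bar u_{t-1}|\ge M_0\}\le\frac{r\mathcal D}6+\frac{3B}r+2JF_{t_1}\le\frac{r\mathcal D}{3}.$$

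So the rounds with $|\bar u_{t-1}|\ge M_0$ carry at most half of $\mathcal D$. The rounds with $D_t>160$ carry at most $\sum D_t^2/160\le\mathcal D/4$. Hence at least $\mathcal D/640$ rounds have $0<D_t\le160$ and $|\bar u_{t-1}|<M_0$.

After such a round, $q_t=0$, $|u_t|\le M$, and $c_t=\bar c_t\le\bar c_{t_0}+\Delta/16\le v-7\Delta/16$. Each of these times, except possibly $t_1$, is an opening. Their number is at least $\Delta/(2560\eta)-1\ge\Delta/(3000\eta)$. ∎

**Lemma 10 (Entries Tend to Last).** *Let $\alpha=\Delta/J$. Given the history up to a regular entry $e$, the probability of a later regular entry is at most $1-\alpha/4$.*

*Proof.* Let $e'$ be the first time after $e$ at which $q=0$. A later regular entry requires $e'$ to be regular. Put $f_t=\exp(-\alpha q_t)\mathbf 1\{t\text{ regular}\}$.

Consider a regular $t$ with $e\le t<\min\{e',T\}$. Then $G_t=a^*$ by Lemma 7. Since $e-1$ is an opening, (6) and Lemma 8 give $V_t\le v-\Delta/4+\eta\omega q_t$. Given that round $t+1$ is greedy, Lemma 14(b) yields
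$$\mathbb Ef_{t+1}\le\exp\big(-\alpha(1-\eta\omega)q_t-\alpha\Delta/4+5\alpha^2/8\big).$$
If round $t+1$ is exploratory, then $f_{t+1}\le\exp(\alpha J)f_t\le(1+2\Delta)f_t$. Note that $\alpha\le\Delta/40$, and that $\epsilon\le\alpha/C_0$ by (5). There are two cases.

- If $\eta\omega q_t\le\Delta/8$, the conditional mean of $f_{t+1}$ is at most $f_t\big(1-(1-\epsilon)\alpha\Delta/20+2\epsilon\Delta\big)\le f_t$.
- Otherwise it is at most $3\exp(-\alpha\Delta/(16\eta\omega))$. By (5) this is at most $3\exp(-C_0^2L/(16\alpha))\le\alpha/(4T)$.

Once a round is irregular, $f$ stays at zero. Optional stopping at $\min\{e',T\}$ gives
$$\mathbb P(e'\text{ is regular})\le\exp(-\alpha)+\alpha/4\le1-\alpha/4.\qquad∎$$

*Proof of Theorem 2.* By Lemma 14, outside an event of probability $2e^{-L}$ we have $\max_t|Y_t|\le B$ and $F_T\le3\epsilon T$. Suppose that $c$ first falls below $v-\Delta$ at a time $t_1\le T$. Then $t_1$ is regular, and Lemma 9 applies.

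After an opening $t$, we have $X_{t+1}=w+\xi_{t+1}$ with $w=Z_{t+1}-Q_t(A_{t+1})$. Here $|w|\le3$, because $c_t\in[-2,0]$ and $\eta\rho^2M\le1$. By Definition 2, round $t+1$ is an entry with conditional probability at least $\epsilon p$.

By Lemma 14(a) and (4), outside a further event of probability $e^{-L}$, the number of entries up to $t_1$ is at least
$$\frac{\epsilon p\Delta}{6000\,\eta}-L=\frac{C_0L}{6000\,\alpha}-L\ge\frac{4L}\alpha+2 .$$
By Lemma 10, so many regular entries occur with probability at most $e^{-L}$. The exceptional events have total probability at most $6e^{-L}\le\delta/2$. Outside them the theorem holds, and all $T$ rounds are regular. ∎

### A.2 Bandits

*Proof of Theorem 3.* Apply Theorem 2 with an optimal arm $a^*$ and $v=\mu^*$, and work on the event just obtained.

At the last time with $q_t=0$ we have $\bar c_t=c_t\ge-2$, and no descent occurs afterwards. Thus $\bar c_T\ge-2-\eta JF_T$, and
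$$\eta\sum_{t\le T}D_t\le-\bar c_T+\eta JF_T\le3.$$

Let $\mathcal T$ be the set of greedy rounds that play a suboptimal arm. Let $n=|\mathcal T|$, and let $\mathrm{Reg}'$ be the regret of these rounds. By Lemma 7, the nonnegative quantity $q_t\mathbf 1\{G_t\text{ suboptimal}\}$ changes by $X_t+D_t$ in the rounds of $\mathcal T$, and does not increase in other rounds. Therefore $\sum_{\mathcal T}X_t\ge-3/\eta$.

In a greedy round, $X_t\le\mu_{A_t}+\nu_t-\mu^*+\Delta$, since $V_{t-1}\ge c_{t-1}$. By Lemma 14(b), $\sum_{\mathcal T}\nu_t\le\Delta n+L/\Delta$ with probability at least $1-e^{-L}$. As $L/\Delta\le1/\eta$, we obtain
$$\mathrm{Reg}'\le4/\eta+2\Delta n.$$
Exploratory rounds add at most $F_T\le1/\eta$. The first claim follows from $n\le T$. The second follows from $4\Delta n\le\mathrm{Reg}'$. ∎

### A.3 Markov Decision Processes

*Proof of Theorem 6.* Put $\underline V_h=V_h^*-(H-h+1)\Delta$. It takes values in $[-(H-h+1)/H,0]$.

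Consider an auxiliary algorithm that replaces the bootstrap term by $\max\{\underline V_{h+1},\min\{0,V_{h+1}\}\}$. Fix $(h,s)$ and count time by visits to this pair. If there are fewer than $T$ visits, append fictitious rounds with $Z_t=0$.

The resulting targets satisfy Assumption 1. Under an optimal action their conditional mean is at least $\underline V_h(s)+\Delta\in[-1,0]$. Apply Theorem 2 and a union bound over the $SH$ pairs. With probability at least $1-\delta/2$, at every pair all rounds are regular and the intercept stays at or above $\underline V_h(s)$.

On this event $V_h\ge\underline V_h$ throughout. The auxiliary algorithm therefore coincides with the actual one.

Let $X_h$ be the temporal-difference error at stage $h$ of an episode. By Lemma 8,
$$X_h\le R_h(s_h,a_h)+\xi_h+V_{h+1}(s_{h+1})-V_h(s_h)+J\,\mathbf 1\{\text{step }h\text{ is exploratory}\},$$
where all values are taken at the start of the episode. We sum over stages and episodes, and use the following facts.

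- The value terms telescope, and $V_1\ge V_1^*-H\Delta$.
- The errors at one pair sum to its intercept divided by $\eta$, which is at least $-1/\eta$.
- The exploratory terms at one pair sum to at most $1/\eta$, by (8).
- With probability at least $1-e^{-L}$, the noise sums to at most $\sqrt{2HTL}\le SH/\eta$.

This gives $\mathrm{Reg}_T\le3SH/\eta+H\Delta T$. Our choice of $\Delta$ makes $S/\eta=\Delta T$. ∎

## Appendix B: Ridge Regression

We prove Theorem 5. We may assume $T\ge\lambda$, since both bounds are otherwise trivial. Fix an optimal arm $x^*$, and put
$$v=\mu^*,\qquad\tau_t=\lambda+t,\qquad c_t=\frac1{\tau_t}\sum_{i\le t}Y_i,\qquad\zeta=\frac{4B}\lambda.$$
The parameters satisfy $\zeta EL^2\le16\Delta/C$ and $m\le1.5L$.

For a bit $j$ and a *side* $\sigma=\pm1$, define
$$N_t^{j,\sigma}=\frac\lambda2+\#\{i\le t:A_{i,j}=\sigma\},\qquad y_t^{j,\sigma}=\frac1{N_t^{j,\sigma}}\sum_{i\le t:\,A_{i,j}=\sigma}Y_i .$$
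We omit $j$ when it is fixed. The number $c_t$ is the average of $y_t^+$ and $y_t^-$ with weights $N_t^\pm/\tau_t$.

**Lemma 11 (Reduction to Side Averages).** *With probability at least $1-\delta/8-2e^{-L}$, the following event $\mathcal E$ holds: $\max_t|Y_t|\le B$, $F_T\le3EL$, and each greedy round plays, in every bit, a side whose average is at least that of the other side.*

*Proof.* The first two claims follow from Lemma 14. Write $\theta_t=(\theta^0,\vartheta)$. Eliminating $\theta^0$ from the normal equations gives $(\lambda I+\rho^2\Sigma_t)\vartheta=\rho u_t$, where
$$u_t=\sum_{i\le t}(Y_i-c_t)A_i,\qquad\Sigma_t=\sum_{i\le t}A_iA_i^\top-\frac1{\tau_t}\Big(\sum_{i\le t}A_i\Big)\Big(\sum_{i\le t}A_i\Big)^{\!\top}.$$
We have $0\preceq\Sigma_t\preceq mTI$. When the rewards are bounded by $B$, we also have $|u_t|\le2\sqrt mBT$. Therefore
$$|\lambda\vartheta/\rho-u_t|\le\rho^2mT|u_t|/\lambda\le\chi:=\delta/(16mT^2).$$

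For $t\ge1$, the coordinate $u_{t,j}$ is affine in $\xi_t$, with slope of modulus at least $\lambda/\tau_t\ge1/(2T)$. So $\mathbb P(|u_{t,j}|\le\chi)\le2T\chi$. Outside an event of probability $\delta/8$, every $\vartheta_j$ thus has the sign of
$$u_{t,j}=2N_t^+N_t^-(y_t^+-y_t^-)/\tau_t.$$
At time $0$ the two sides tie. ∎

On $\mathcal E$, round $t$ moves $c$ by at most $2B/\tau_t\le\zeta$. It moves a played side's average by at most $2B/N_t^\sigma\le\zeta$. Moreover $\zeta$, $m\zeta L$ and $m\zeta F_T$ are all $O(\Delta/C)$.

Let $\beta=1/(512mB)$, and define $M_1\ge2$ by $7\Psi(1-M_1)=\beta$. Then $M_1=O(\sqrt L)$. The function $\Psi(-y-3)/\Psi(-y)^2$ is bounded away from zero on $y\ge1$, so $\Psi(-M_1-2)=\Omega(L^{-3})$.

Call $t\ge1$ a *record* if $c_t<\min_{i<t}c_i$, and let $I_t=[c_t,\min_{i<t}c_i]$ be its interval. A record is *clean* if $N_t^\sigma(y_t^{-\sigma}-y_t^\sigma)\le M_1$ for every bit and side. Let $\mathcal W=[v-\Delta,v-\Delta/2]$.

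**Lemma 12 (Most of the Descent is Clean).** *On $\mathcal E$, outside an event of probability $2me^{-L}$, the intervals of unclean records cover a subset of $\mathcal W$ of length at most $\Delta/4$.*

*Proof.* Let a record $t$ be unclean because of side $\sigma$ of bit $j$. Let $s\le t$ be the last greedy round that played this side. If there is none, put $s=0$ and read $y_{s-1}^\sigma$ and $c_{s-1}$ as $0$. Since $y_t^\sigma\le c_t$ and $c_{s-1}\le y_{s-1}^\sigma$, we have $I_t\subset[y_t^\sigma,y_{s-1}^\sigma]$.

Group the unclean records by $(j,\sigma,s)$. Let $k$ be the number of exploratory plays of the side between $s$ and its next greedy play. If $k\ge1$, the group lies in one interval of length $(k+1)\zeta\le2k\zeta$. Such groups cover length at most $2m\zeta F_T$ in total.

Suppose $k=0$. Then $s\ge1$, since otherwise $c_t\ge y_t^\sigma=0$. Both $y^\sigma$ and $N^\sigma$ are constant on $[s,t]$, and
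$$y_i^{-\sigma}-y^\sigma=\frac{c_i-y^\sigma}{1-N^\sigma/\tau_i}\qquad(s\le i\le t).$$
As $c_s\ge c_t$ and $\tau_s\le\tau_t$, this gives $O_s:=N_s^\sigma(y_s^{-\sigma}-y_s^\sigma)>M_1$. The group lies in $[y_s^\sigma,y_{s-1}^\sigma]$, which has length at most $2B/N_s^\sigma$ and contains $y_{s-1}^{-\sigma}$. If this interval meets $\mathcal W$, then $s$ is *eligible* for bit $j$, meaning that $s$ is greedy and its side $\sigma$ satisfies
$$y_{s-1}^\sigma\ge y_{s-1}^{-\sigma}\in[v-2\Delta,v].$$

In any eligible round, $O_s=g-Y_s$, where $g\le0$ is known beforehand. By Lemma 14(c),
$$\mathbb P(O_s>M_1)\le\Psi(g+1-M_1)\le\beta\,\Psi(g-1)\le\beta\,\mathbb P(O_s>1).$$
Apply Lemma 14(a) twice, with sums over the rounds eligible for bit $j$:
$$\sum\frac{\mathbf 1\{O_s>M_1\}}{N_s^\sigma}\le4\beta\sum\frac{\mathbf 1\{O_s>1\}}{N_s^\sigma}+\frac{10L}\lambda .$$

Now consider $\min\{y^+,y^-\}$, clipped to $[v-3\Delta,v]$. It never increases in a greedy round, and it increases by at most $\zeta$ in an exploratory round. It falls by at least $1/N_s^\sigma$ in an eligible round with $O_s>1$. The sum on the right is thus at most $3\Delta+\zeta F_T\le4\Delta$.

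The total length covered is at most $2m\zeta F_T+2Bm(16\beta\Delta+10L/\lambda)\le\Delta/4$. ∎

**Lemma 13 (Persistence of Optimism).** *On $\mathcal E$, outside an event of probability $(2m+2)e^{-L}$, we have $c_t\ge v-\Delta$ for all $t\le T$.*

*Proof.* Here an *opening* is a clean record $t<T$ with $c_t\le v-\Delta/2$. The following round is an *entry* if it is exploratory, plays $x^*$, and has $\xi_{t+1}\ge M_1+2$.

*A fall requires many entries.* If $c$ falls below $v-\Delta$, the record intervals cover $\mathcal W$. Since $|I_t|\le2B/\tau_t$, Lemma 12 shows that $\sum1/\tau_t\ge\Delta/(10B)$, the sum being over openings. An opening $t$ is followed by an entry with conditional probability at least $E\,\Psi(-M_1-2)/(2K\tau_t)$. By Lemma 14(a), outside an event of probability $e^{-L}$, the number of entries is at least
$$\frac{E\,\Psi(-M_1-2)\,\Delta}{40BK}-L\ge\frac{12L}\Delta+2.\tag{9}$$

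*Entries tend to last.* Say that an entry $e$ is *alive* at time $s\ge e$ if, for all $i\in(e,s]$,
$$\sum_{e<l\le i}\nu_l>-1-\frac\Delta8(i-e)\qquad\text{and}\qquad\zeta\tau_i(F_i-F_e)\le\frac\Delta8(i-e).$$
Condition on the history up to $e$. We have
$$\mathbb E\big[\tau_i(F_i-F_e)\big]\le E\tau_i\log(\tau_i/\tau_e)\le2EL(i-e).$$
Apply Markov's inequality at the right end of each of at most $2L$ dyadic blocks of $i-e$. The second condition then fails at some time with probability at most $64\zeta EL^2/\Delta\le1/2$. That condition depends only on the coins. Given the coins, Lemma 14(b) with $\alpha=\Delta/5$ shows that the first condition holds throughout with probability at least $1-\exp(-\Delta/5)\ge\Delta/6$. So an entry stays alive until $T$ with conditional probability at least $\Delta/12$.

*No record occurs while an entry is alive.* Work on $\mathcal E$, and let $e=t+1$ be an entry. Let $o_j$ be the average, at time $t$, of the side of bit $j$ opposite to $x^*$. Cleanness gives $o_j\le c_t+2M_1/\lambda\le0$, and also
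$$\tau_e(c_e-o_j)\ge Y_e-o_j-M_1\ge1 .$$
In addition, $\tau_e(c_e-c_t)=Y_e-c_t\ge1$. Hence $b:=c_e-1/\tau_e$ satisfies
$$\max\{c_t,o_1,\dots,o_m\}\le b\le c_t+\zeta\le v-3\Delta/8 .$$

Suppose the entry is alive at $s$, and that all greedy rounds in $(e,s]$ played $x^*$. With $F=F_s-F_e$,
$$\tau_s(c_s-b)=1+\sum_{e<i\le s}(Y_i-b)>\frac\Delta4(s-e)-F\ge\zeta\tau_sF .$$
The sides opposite to $x^*$ have been played only in exploratory rounds since $e$, so their averages are at most $b+\zeta F<c_s$. Thus round $s+1$ plays $x^*$ if it is greedy. Also $c_s>c_t$, so $s$ is not a record. The claim follows by induction on $s$.

On $\mathcal E$, each entry therefore occurs after the previous one has died. So (9) holds with probability at most $(1-\Delta/12)^{12L/\Delta}\le e^{-L}$. ∎

*Proof of Theorem 5.* Lemma 13 gives $\sum_tY_t\ge(\lambda+T)(\mu^*-\Delta)$. Lemma 14(b) gives $\sum_t\nu_t\le\Delta T+L/\Delta$. Together they imply $\mathrm{Reg}_T\le3\lambda+2\Delta T$.

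For the second bound, fix a bit and let $t$ be the last greedy round that plays its side opposite to $x^*$. Just before that round, the side's average is at least $c_{t-1}\ge\mu^*-\Delta$. Let $n$ and $\mathrm{Reg}'$ be the number and the regret of the earlier plays of this side. By Lemma 14(b),
$$4\Delta n\le\mathrm{Reg}'\le\lambda+2\Delta n+L/\Delta .$$
Hence $\mathrm{Reg}'+1\le3\lambda$. Every suboptimal arm differs from $x^*$ in some bit, so $\mathrm{Reg}_T\le3m\lambda+F_T\le4m\lambda$.

The total failure probability is at most $\delta/8+(3m+5)e^{-L}\le\delta$. ∎

## Appendix C: Small Feature Maps

*Proof of Proposition 4.* We take $\rho=1$ in both constructions.

**Three features.** Here $r=\cos(\pi/K)\ge1/2$ and $\gamma=\sin(\pi/K)\ge2/K$. It suffices to show that $p=\Omega(1/K)$.

By symmetry, let $z_a=(1,0)$ and $u=(x,-y)$ with $y\ge0$ and $|u|\le M\le560$. Put $A=M+3$. The target set $z_a+\mathcal K_a$ contains every point $(x',y')$ with $|y'|\le(x'-1)\pi/K$.

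If $Ky<8\pi A$, then $u+Xz_a$ lies in the target set for all $X\ge9A$. The term $b=a$ alone gives the bound.

Otherwise, at least $Ky/(16\pi A)$ arms $b$ have angle $\psi\in[y/(4A),y/(2A)]$. Each such angle satisfies $2\pi/K\le\psi\le1/2$. The line $u+Xz_b$ meets the horizontal axis at $X=y/\sin\psi\le8A$, at a point with abscissa
$$x+y/\tan\psi\ge-M+A=3 .$$
Changing $X$ by at most $\pi/(K\psi)\le1/2$ keeps the abscissa above $2$ and the height within $\pi/K$ of zero. So each of these arms has an interval of successful values of $X$, of length at least $4\pi A/(Ky)$.

These intervals lie in $[-9A,9A]$, and their lengths sum to at least $1/4$. On that range the density of $w+\xi$ is bounded below by an absolute constant, uniformly in $|w|\le3$. Thus $p=\Omega(1/K)$.

**Logarithmically many features.** Let $m=\lfloor\log_3K\rfloor\ge2$. Take a maximal set of unit vectors in $\mathbb R^m$ with pairwise distances at least $1$. By a volume comparison it has at most $3^m\le K$ elements. By maximality it has $r\ge1/2$.

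Extend it to a maximal set with pairwise distances at least $1/27$. Balls of radius $1/27$ around these points cover the sphere. Their projections onto a hyperplane cover the unit ball of $\mathbb R^{m-1}$, so there are at least $27^{m-1}\ge3^{m+1}>K$ points.

Keep $K$ of them, including the original set. Then $r\ge1/2$ and $\gamma\ge1/54$, and the bound following (2) gives $p=\Omega(1/K)$. ∎

## Appendix D: Technical Lemmas

**Lemma 14 (Standard Facts).**

(a) *Let $U_t\in[0,b]$ be adapted, with conditional means $\bar U_t$ given the past. Each of the following holds for all $n$ simultaneously, with probability at least $1-e^{-L}$:*
$$\sum_{t\le n}U_t\le2\sum_{t\le n}\bar U_t+bL,\qquad\sum_{t\le n}\bar U_t\le2\sum_{t\le n}U_t+2bL .$$

(b) *Given the past, the coin and $A_t$, we have $\mathbb Ee^{\alpha\nu_t}\le e^{5\alpha^2/8}$ for all real $\alpha$. Let $\iota_t\in\{0,1\}$ be determined before the reward of round $t$ is drawn. Then for $\alpha,x>0$ and either sign,*
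$$\mathbb P\Big(\exists n:\ \pm\sum_{t\le n}\iota_t\nu_t\ge\frac{5\alpha}8\sum_{t\le n}\iota_t+x\Big)\le e^{-\alpha x}.$$

(c) *For $w\ge0$, the ratio $\Psi(y-w)/\Psi(y)$ is nondecreasing in $y$.*

(d) *$\mathbb P(\max_{t\le T}|Y_t|>B)\le e^{-L}$.*

*Proof.* For (a), convexity gives $\mathbb Ee^{\pm U_t/b}\le\exp((e^{\pm1}-1)\bar U_t/b)$. Apply Ville's maximal inequality to the resulting nonnegative supermartingales. For (b), combine Hoeffding's lemma for $Z_t$ with the Gaussian moment generating function, and apply Ville's inequality again. Part (c) follows from the log-concavity of $\Psi$. For (d), $|Y_t|>B$ implies $|\xi_t|>3\sqrt L$, and $2Te^{-9L/2}\le e^{-L}$. ∎
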